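# Information-Theoretic Analysis of Empirical Alignment in Unsupervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Mao (2023) bound the gap between target population risk and source empirical risk by two terms: the information that the learned weights carry about the source sample, and a population KL divergence between the domains. We strengthen this result for models made of a stochastic encoder and a prediction head, under a class of losses that includes all bounded classification losses. The population divergence between the marginals is replaced by the alignment loss measured on the training data, with the same leading constant, and the information in the head is removed from the bound. The head may be any measurable function, trained in any way, and the labels may be noisy. We show that the leading constant is optimal and that both remaining information terms, which involve only the encoder, are necessary.

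## 1 Introduction

In unsupervised domain adaptation (UDA), a learner receives a labelled sample $S=(Z_i)_{i\le n}$ from a source distribution $\mu$ and an unlabelled sample $S'=(X'_j)_{j\le m}$ from a target distribution $\mu'$. It returns a model $W$ whose target risk $R_{\mu'}(W)$ should be small. The observable risk is the source empirical risk $R_S(W)$, so one studies the empirical-to-population (EP) error $\mathrm{Err}=\mathbb E[R_{\mu'}(W)-R_S(W)]$. For a loss that is $R$-subgaussian in the target domain, Theorem 5.1 of Wang and Mao (2023) gives

$$
|\mathrm{Err}|\le\frac1{nm}\sum_{j,i}\mathbb E\sqrt{2R^2I^{X'_j}(W;Z_i)}+\sqrt{2R^2\,\mathrm{KL}(\mu\|\mu')},\tag{1}
$$

where $I^{x}$ is mutual information given $X'_j=x$.

This bound is used to justify KL guided adaptation (Nguyen et al., 2022), in which $W=(H,G)$ consists of a stochastic encoder $H$ and a head $G$. That algorithm, however, minimizes a divergence $\widehat D$ between the two *encoded training samples*, and (1) does not say what a small $\widehat D$ guarantees. Moreover, (1) charges for every weight, and it can be infinite as soon as the head stores its training points.

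A natural repair would add to (1) a further term for the error in estimating the divergence. We show that a term can instead be removed. Our main result (Theorem 5.1) is

$$
\mathbb E|R_{\mu'}(W)-R_S(W)|\le R(\varepsilon+2\varepsilon^2),\qquad
\varepsilon=\sqrt{2\mathbb E[\widehat D+\Gamma]+\frac4n}+48\sqrt{\frac{I(H;S)}n}+\sqrt{\frac5m\sum_jI(H;X'_j|S)}.
$$

Here $\Gamma$ is the conditional part of the KL divergence in the representation space. The bound involves neither the head nor the dimension of the representation. The reason is that the upward bias of $\widehat D$ already covers all the overfitting that any head can do.

The new bound is not smaller than (1) on every instance. It asks more of the loss than subgaussianity, and it measures the encoder's information about the whole source sample. We show that it becomes false under subgaussianity alone, and also with individual-sample source information. The constant 48 is not optimized.

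## 2 Related Work

**Domain Adaptation.** Bounds with an empirical discrepancy go back to Ben-David et al. (2010), and they add a capacity term for the hypothesis class. For KL and other $f$-divergences, Wang and Mao (2024) prove such bounds with global or local Rademacher complexities of the full class. Nguyen et al. (2022) prove a population bound and treat the bias of their mini-batch estimator as an approximation error. Rubenstein et al. (2019) show that mixture estimators of this kind are biased upwards by convexity, and give convergence rates. We use their convexity argument, and Corollary 4.1 is in the spirit of their rates. The idea that a two-sample discrepancy measures capacity appears, for labelled samples from one distribution, in Bartlett et al. (2002).

**Information-Theoretic Generalization Bounds.** Bound (1) builds on Xu and Raginsky (2017) and Bu et al. (2019). Wu et al. (2020) and Masiha et al. (2021) place information and divergence under one square root. Liu et al. (2024) extend this to $f$-divergences, integral probability metrics and conditional information. These results all keep a population discrepancy and the information in the whole model. Closest to our setting, Chen and Marchand (2023) bound the target risk by an empirical Wasserstein objective. Their unsupervised bound assumes Lipschitz networks and pays for the information in both encoder and head.

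Without domain shift, Sefidgaran et al. (2023) give bounds valid for every head in terms of a description length of the latent variables. We know of no earlier result in which the unlabelled KL alignment loss itself, with the constant of Pinsker's inequality, pays for an arbitrary head.

## 3 Preliminary

Write $Z=(X,Y)\sim\mu$ and $(X',Y')\sim\mu'$. The samples $S\sim\mu^{\otimes n}$ and $S'\sim P_{X'}^{\otimes m}$ are independent. All spaces are standard Borel, all maps are jointly measurable, and logarithms are natural.

An *encoder* is a conditional density $h(t|x)$ with respect to a fixed $\sigma$-finite measure on a representation space $\mathcal T$. Integrals over $t$ refer to this measure. Gaussian encoders and deterministic encoders with countable range are examples. A *head* is a map $g$ from $\mathcal T$ to a set of predictions. The risks are

$$
R_{\mu'}(h,g)=\mathbb E\int\ell(g(t),Y')h(t|X')\,dt,\qquad R_S(h,g)=\frac1n\sum_i\int\ell(g(t),Y_i)h(t|X_i)\,dt.
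$$

An algorithm is any conditional law of $W=(H,G)$ given $(S,S')$.

For an encoder $h$, let $\mu_h$ and $\mu'_h$ be the joint laws of representation and label in the two domains. The population and empirical representation densities are

$$
p=\mathbb E\,h(\cdot|X),\quad q=\mathbb E\,h(\cdot|X'),\quad \hat p=\frac1n\sum_ih(\cdot|X_i),\quad \hat q=\frac1m\sum_jh(\cdot|X'_j).
$$

Let $\pi_t$ and $\pi'_t$ be the laws of the label given $t$ under $\mu_h$ and $\mu'_h$. Fix any $\beta\in[0,1]$, and use the convention $0\cdot\infty=0$.

**Definition 3.1 (Alignment Loss and Conditional Shift).**

$$
\widehat D(h)=\beta\,\mathrm{KL}(\hat p\|\hat q)+(1-\beta)\,\mathrm{KL}(\hat q\|\hat p),\qquad \Gamma(h)=\int\gamma(t)\,dt,
$$

where $\gamma(t)=\beta p(t)\mathrm{KL}(\pi_t\|\pi'_t)+(1-\beta)q(t)\mathrm{KL}(\pi'_t\|\pi_t)$ if $p(t)q(t)>0$, and $\gamma(t)=0$ otherwise.

The choice $\beta=1$ is the direction used in (1). In that case the chain rule and data processing give

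$$
\mathrm{KL}(p\|q)+\Gamma(h)=\mathrm{KL}(\mu_h\|\mu'_h)\le\mathrm{KL}(\mu\|\mu').\tag{2}
$$

The term $\Gamma$ vanishes whenever $\pi_t=\pi'_t$, however noisy the labels are. Some term of this kind is unavoidable, because target labels are never seen.

**Definition 3.2 (Skewed Triangular Discrimination; Györfi and Vajda, 2001).** Let $\theta=(2-\beta)/3\in[\frac13,\frac23]$ and $\bar\theta=1-\theta$. Set

$$
F(x,y)=\frac{(x-y)^2}{\theta x+\bar\theta y},\quad F(0,0)=0,\qquad \Delta(p,q)=\int F(p,q)\,dt.
$$

This divergence is always finite, and $\Delta(\hat p,\hat q)\le2\widehat D(h)$ by Lemma A.2.

## 4 Upper Bounds for a Fixed Encoder

We make one assumption on the loss, and it is in force throughout.

**Assumption 1 (Factorization).** There are a constant $c_0$ and maps $\psi,\phi$ into the unit ball of a separable Hilbert space such that $\ell(a,y)=c_0+R\langle\psi(a),\phi(y)\rangle$.

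**Remark 4.1.** Such a loss is $R$-subgaussian. The assumption covers the following cases.

- The 0–1 loss on $k$ classes has $R=1-1/k$, since $\mathbb 1\{a=y\}=\frac1k+\langle e_a-\frac1k\mathbf 1,e_y-\frac1k\mathbf 1\rangle$. For $k=2$ this is $R=1/2$, the constant used in (1).
- Any $[0,M]$-valued loss on $k$ labels, such as clipped cross-entropy, has $R=M\sqrt k/2$. Take $\phi(y)=e_y$ and $c_0=M/2$.
- Any $[0,M]$-valued loss that is $L$-Lipschitz in $y\in[0,1]$ has $R=M/2+L$. Write $\ell(a,y)=\ell(a,0)+\langle\partial_y\ell(a,\cdot),\mathbb 1_{[0,y]}\rangle_{L^2}$ and take a direct sum.

**Theorem 4.1.** For every encoder $h$,

$$
\mathbb E\sup_g|R_{\mu'}(h,g)-R_S(h,g)|\le R(\varepsilon_h+2\varepsilon_h^2),\qquad \varepsilon_h^2=\mathbb E\Delta(\hat p,q)+2\Gamma(h)+\frac4n,
$$

where the supremum is over all measurable heads. For every $m\ge1$, we also have $\mathbb E\Delta(\hat p,q)\le\mathbb E\Delta(\hat p,\hat q)\le2\mathbb E\widehat D(h)$.

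Consider the binary 0–1 loss with all labels equal. The left side is then the expected total variation between $\hat p$ and $q$, and Pinsker's inequality bounds it by $(\mathbb E\widehat D/2)^{1/2}$. The theorem gives the same leading term for any labels with $\Gamma=0$, although the head can now fit label noise and $\widehat D$ never sees a label. The key step is Lemma B.1, which shows that attaching labels to the encoded points enlarges their weighted second moment by only $O(1/n)$.

**Remark 4.2.** Subgaussianity cannot replace Assumption 1. Take $\mu=\mu'$, a constant encoder, and $Y$ uniform on $[0,1]$. Let predictions be finite sets and $\ell(a,y)=\mathbb 1\{y\notin a\}$. The head that lists the training labels has gap $1$, while $\varepsilon_h=2/\sqrt n$.

Passing to the empirical divergence loses little. Let $\chi=\int\mathrm{Var}(h(t|X))/p(t)\,dt$, and define $\chi'$ likewise for the target.

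**Corollary 4.1.** For $\beta=1$,

$$
\varepsilon_h\le\sqrt{\mathbb E\Delta(\hat p,\hat q)+2\Gamma(h)+\tfrac4n}\le\sqrt{2\,\mathrm{KL}(\mu_h\|\mu'_h)+\tfrac4n}+\sqrt{\frac{5\chi}n}+\sqrt{\frac{5\chi'}m}.
$$

If $h(\cdot|x)=\mathcal N(\Phi(x),\sigma^2\mathrm I_d)$ and the range of $\Phi$ has diameter $b$, then $\chi,\chi'\le e^{b^2/\sigma^2}$ for every $d$.

By (2), when $\chi$ and $\chi'$ are finite our leading term is asymptotically at most the KL term of (1). It can be far smaller. Suppose the two domains differ only in the value of a coordinate that $\Phi$ ignores, $\Phi(X)$ is non-atomic, and the head is a kernel rule storing the points $\Phi(X_i)$. Both terms of (1) are infinite, while our bound is $O(n^{-1/2}+m^{-1/2})$.

## 5 Upper Bounds for Learned Encoders and Applications

### 5.1 The EP Bound

A learned encoder can make the two training samples look better aligned than the domains are. The next theorem accounts for this.

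**Theorem 5.1.** For any algorithm with output $W=(H,G)$, put $J=\frac1m\sum_jI(H;X'_j|S)$ and

$$
\varepsilon=\sqrt{2\mathbb E\big[\widehat D(H)+\Gamma(H)\big]+\frac4n}+48\sqrt{\frac{I(H;S)}n}+\sqrt{5J}.
$$

Then

$$
|\mathrm{Err}|\le\mathbb E|R_{\mu'}(W)-R_S(W)|\le R(\varepsilon+2\varepsilon^2).
$$

The same holds with $2\widehat D(H)$ replaced by the smaller quantity $\Delta(\hat p,\hat q)$, evaluated at $H$.

**Remark 5.1.** The loss $\widehat D(H)$ is computed on the samples that trained $H$. Nguyen et al. (2022) use a Monte Carlo estimate of the same divergence between mini-batch mixtures. By joint convexity, its mean over uniformly drawn mini-batches at the final encoder is at least $\widehat D(H)$. The theorem therefore also holds with their regularizer, normalized so that its two weights sum to one.

There is also a guarantee for a single run.

**Corollary 5.1.** Let $\Pi$ be a positive probability mass function on a countable set of encoders, chosen before seeing the data. Let $\delta\in(0,1)$ and $x_h=\log\frac3{\Pi(h)\delta}$. With probability at least $1-\delta$, for all $h$ in this set and all heads $g$,

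$$
|R_{\mu'}(h,g)-R_S(h,g)|\le R(\hat\varepsilon_h+2\hat\varepsilon_h^2),\qquad
\hat\varepsilon_h=\sqrt{2\widehat D(h)+2\Gamma(h)+\tfrac4n}+48\sqrt{\frac{x_h}n}+\sqrt{\frac{5x_h}m}.
$$

### 5.2 Gradient Penalty on the Encoder Alone

Theorem 5.3 of Wang and Mao (2023) adds noise to all weights and sums the variances of all their gradients. Theorem 5.1 needs this only for the encoder. Let its parameters follow

$$
H_\tau=H_{\tau-1}-\eta_\tau V_\tau+N_\tau,\qquad \tau=1,\dots,T.
$$

Here $H_0$ is independent of the data, and $N_\tau\sim\mathcal N(0,\sigma_\tau^2\mathrm I)$ is independent of $(S,S',H_{<\tau},V_\tau)$. The direction $V_\tau$ may depend in any way on the data and on a head that is trained without noise.

**Corollary 5.2.** For $H=H_T$, the quantity $\varepsilon$ in Theorem 5.1 satisfies

$$
\varepsilon\le\sqrt{2\mathbb E[\widehat D+\Gamma]+\tfrac4n}+\sqrt{\Big(\frac{48^2}n+\frac5m\Big)\sum_{\tau=1}^T\frac{\eta_\tau^2}{2\sigma_\tau^2}\,\mathbb E\big\|V_\tau-\mathbb E[V_\tau|H_{<\tau}]\big\|^2}.
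$$

This bound also shows the explicit dependence on $m$, which Wang and Mao note is absent from theirs.

## 6 Tightness Results

**Theorem 6.1.** Let $\beta=1$. Each statement below holds for some learning problems and algorithms with $\Gamma=0$. Parts (c)–(e) use the binary 0–1 loss.

- **(a)** The ratio $\mathrm{Err}/(R(\varepsilon+2\varepsilon^2))$ comes arbitrarily close to $1$ with a fixed encoder. This happens for the binary 0–1 loss. For another loss, it happens even with $\mu_h=\mu'_h$.
- **(b)** For each $n$, $\mathrm{Err}$ comes arbitrarily close to $R/\sqrt n$ with a fixed encoder and $\widehat D=0$.
- **(c)** Let $\delta\in(0,\frac12)$, with $m(\frac12-\delta)$ an integer and $m\delta^2\ge1+\log(m+1)$. One can have $\widehat D=0$, $W$ a function of $S'$ alone, $J\le5\delta^2$ and $\mathrm{Err}=\delta$.
- **(d)** Under the same conditions with $n$ in place of $m$, one can have $\mathbb E\widehat D\le1/n$, $J=0$, $I(H;S)\le5n\delta^2$ and $\mathrm{Err}=\delta$.
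- **(e)** For each $n$, one can have $\widehat D=J=0$, $I^{X'_j}(H;Z_i)=0$ for all $i,j$, and $\mathrm{Err}=1/2$.

By (a), the leading constant is optimal whether the error comes from domain shift or from overfitting of the head. By (b)–(d), the $1/n$ term and both information terms have the right order. In (c) the first term of (1) is zero, so simply substituting $\widehat D+\Gamma$ for the divergence in (1) gives a false statement. Part (e) rules out an individual-sample version of the encoder's source term.

## 7 Conclusion

The alignment loss that KL guided adaptation minimizes controls both the marginal domain shift and the overfitting of the head. It does so with the constant that the population bound spends on the shift alone. What remains is the conditional shift and the information the encoder takes from each sample. We have not determined the best constants for the information terms, or whether the term $2\varepsilon^2$ can be dropped.

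# Appendix

## A Prerequisite Facts and Lemmas

We use four standard facts; see Boucheron et al. (2013), in particular Chapters 4 and 6. In each, $V$ is bounded.

- **(F1)** The Donsker–Varadhan inequality: $\mathbb E_QV\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^V$.
- **(F2)** For densities, $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q)$. If $P$ is a product measure, the marginals of any $Q$ satisfy $\sum_j\mathrm{KL}(Q_j\|P_j)\le\mathrm{KL}(Q\|P)$.
- **(F3)** If $V$ is a function of $n$ independent variables, each of which can change it by at most $b$, then $\log\mathbb Ee^{\lambda(V-\mathbb EV)}\le\lambda^2nb^2/8$.
- **(F4)** Let $V$ be a function of independent variables, and let $V^{(i)}$ be its value after resampling the $i$th. With $\delta_i=(V^{(i)}-V)_+$, the symmetrized modified logarithmic Sobolev inequality states
$$\mathbb E[Ve^V]-\mathbb Ee^V\log\mathbb Ee^V\le\sum_i\mathbb E\big[e^V\delta_i(e^{\delta_i}-1)\big].$$

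**Lemma A.1.** For $x,y\ge0$, put $w=\theta x+\bar\theta y$, $u=(x-y)/w$ (with $u=0$ if $w=0$), and $f=f(x,y)=2u-\theta u^2$.

- **(a)** $F$ is jointly convex, $F\le3(x+y)$, and $F(x',y)\ge F(x,y)+(x'-x)f$ for all $x'\ge0$.
- **(b)** $-12\le f\le3$, $\ xf^2\le5F(x,y)$ and $yf^2\le48F(x,y)$.
- **(c)** For densities, $|\sqrt{\Delta(p_1,q)}-\sqrt{\Delta(p_2,q)}|\le\sqrt5\,\|\sqrt{p_1}-\sqrt{p_2}\|_2$, and likewise in the second argument.

*Proof.* We have $F=\sup_{s\in\mathbb R}\{2s(x-y)-s^2w\}$, a supremum of linear functions of $(x,y)$ attained at $s=u$. Together with $|u|\le3$, this gives (a).

For (b), assume $w>0$. Then $F=wu^2$, $f=u(1+y/w)$, $y/w\le3$ and $f\le1/\theta$. These give the range of $f$ and the bound on $yf^2$. With $z=\theta x/w\in[0,1]$,

$$
xf^2=\frac{z(1+\bar\theta-z)^2}{\theta\bar\theta^2}F\le\frac4{27}\cdot\frac{(1+\bar\theta)^3}{\theta\bar\theta^2}F.
$$

The function $(1+s)^3/((1-s)s^2)$ has logarithmic derivative $(4s-2)/(s(1-s^2))$. Its maximum on $[\frac13,\frac23]$ is therefore at an endpoint, and equals $32$. Finally, $128/27<5$.

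For (c), note that $f=\partial_xF$. Away from $x=y$, (b) gives $|\partial\sqrt F/\partial\sqrt x|=\sqrt{xf^2/F}\le\sqrt5$. So $\sqrt F$ is $\sqrt5$-Lipschitz in $\sqrt x$, and the triangle inequality in $L^2$ gives the claim. For the second argument, exchange $\theta$ and $\bar\theta$. ∎

For $\beta=1$, the first claim of the next lemma is the inequality behind Kemperman's (1969) proof of Pinsker's inequality.

**Lemma A.2.** We have $\Delta(\hat p,\hat q)\le2\widehat D$. Moreover, for numbers $p,q>0$ and probability measures $\pi,\pi'$,

$$
\frac{\|p\pi-q\pi'\|_1^2}{\theta p+\bar\theta q}\le F(p,q)+2\beta p\,\mathrm{KL}(\pi\|\pi')+2(1-\beta)q\,\mathrm{KL}(\pi'\|\pi).
$$

*Proof.* Let $d(x,y)=x\log(x/y)-x+y$ and

$$\Psi(x,y)=2\beta d(x,y)+2(1-\beta)d(y,x)-F(x,y),$$

extended to the boundary by limits. The function $\Psi$ is homogeneous of degree one. Two uses of the weighted AM–GM inequality give

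$$
\tfrac12\partial_x^2\Psi(x,1)=\frac\beta x+\frac{1-\beta}{x^2}-\frac1{(\theta x+\bar\theta)^3}\ge x^{-(2-\beta)}-x^{-3\theta}=0.
$$

Hence $\Psi$ is jointly convex. Both $\Psi(x,1)$ and its derivative vanish at $x=1$, so $\Psi\ge0$. Integrating $\Psi(\hat p,\hat q)\ge0$ proves the first claim.

For the second, assume the right side is finite and identify $\pi,\pi'$ with their densities relative to $(\pi+\pi')/2$. Jensen's inequality gives $\int\Psi(p\pi,q\pi')\ge\Psi(p,q)$. Also $\int d(p\pi,q\pi')=d(p,q)+p\,\mathrm{KL}(\pi\|\pi')$, and symmetrically. It follows that $\int F(p\pi,q\pi')$ is at most the right side. By Cauchy–Schwarz, it is at least the left side. ∎

## B Omitted Proofs in Section 4

### B.1 Labels Do Not Enlarge Fluctuations

**Lemma B.1.** Let $(\xi_i,\phi_i)_{i\le n}$ be independent copies of $(\xi,\phi)$, where $\xi\ge0$, $p=\mathbb E\xi<\infty$ and $\|\phi\|\le1$. Put $v=\mathbb E[\xi\phi]$, $\hat p=\frac1n\sum\xi_i$ and $\hat v=\frac1n\sum\xi_i\phi_i$. For every $b>0$,

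$$
\mathbb E\frac{\|\hat v-v\|^2}{\hat p+b}\le\mathbb E\frac{(\hat p-p)^2}{\hat p+b}+\frac{p^2}{nb}.
$$

*Proof.* Fix $s>0$, and let $\zeta=e^{-s\xi/n}$ and $L=\mathbb E\zeta\in(0,1]$. Write $\mathbb E_s$ for expectation under the law with density $e^{-s\hat p}/L^n$. Under this law the pairs are still i.i.d., and they have finite second moments. Their means are $p_s=\mathbb E[\xi\zeta]/L$ and $v_s=\mathbb E[\xi\phi\zeta]/L$. Since $\zeta$ decreases in $\xi$, we have $\|v_s\|\le p_s\le p$. The bias–variance decomposition gives

$$
\mathbb E_s\|\hat v-v\|^2\le\frac{\mathbb E_s\xi_1^2}n+\|v-v_s\|^2,\qquad
\mathbb E_s(\hat p-p)^2=\frac{\mathbb E_s\xi_1^2-p_s^2}n+(p-p_s)^2.
$$

Let $A_1=\mathbb E[\xi(1-\zeta)]=p-Lp_s$ and $A_2=(1-L)p_s$, so that $p-p_s=A_1-A_2$. The identity

$$v-v_s=\mathbb E[\xi\phi(1-\zeta)]-(1-L)v_s$$

gives $\|v-v_s\|\le A_1+A_2$. Therefore

$$
\|v-v_s\|^2-(p-p_s)^2\le4A_1A_2=\frac{1-L}L\cdot4Lp_s(p-Lp_s)\le\frac{1-L}L\,p^2.
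$$

Combining these estimates and multiplying by $L^n$,

$$
\mathbb E\big[e^{-s\hat p}\|\hat v-v\|^2\big]\le\mathbb E\big[e^{-s\hat p}(\hat p-p)^2\big]+\frac{p^2}n\big[L^n+nL^{n-1}(1-L)\big].
$$

The last bracket is the probability that a $\mathrm{Binomial}(n,1-L)$ variable is at most one, so it is at most $1$. Multiply by $e^{-sb}$ and integrate over $s\in(0,\infty)$, using Tonelli's theorem. ∎

### B.2 Proof of Theorem 4.1

Define

$$v(t)=\mathbb E[h(t|X)\phi(Y)],\quad v'(t)=\mathbb E[h(t|X')\phi(Y')],\quad \hat v(t)=\frac1n\sum_ih(t|X_i)\phi(Y_i).$$

By Assumption 1, every head satisfies

$$
|R_{\mu'}(h,g)-R_S(h,g)|\le R\,B(h,S),\qquad B(h,S)=\int\|\hat v-v'\|\,dt.\tag{3}
$$

We prove that

$$
\mathbb EB(h,S)\le\varepsilon_h+2\varepsilon_h^2.\tag{4}
$$

Fix $t$ with $p(t),q(t)$ finite, and drop it from the notation. Let

$$
w=\theta\hat p+\bar\theta q,\qquad \bar w=\mathbb Ew,\qquad \kappa=\mathbb EF(\hat p,q)+2\gamma+4p/n.
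$$

Since $\int\bar w=1$ and $\int\kappa=\varepsilon_h^2$, (4) follows by Cauchy–Schwarz from the pointwise claim

$$
\mathbb E\|\hat v-v'\|\le\sqrt{\bar w\kappa}+2\kappa.\tag{5}
$$

The claim is trivial if $\bar w=0$ or $\gamma=\infty$. Otherwise set $\alpha=(p-q)/\bar w$ and $\rho=q/\bar w=1-\theta\alpha$. By convexity, $\bar w\alpha^2=F(p,q)\le\kappa$.

**Case 1: $\rho<1/2$.** Here $\theta\alpha>1/2$, so $\alpha>3/4$. Thus $2q<\bar w\le\frac{16}9\bar w\alpha^2\le2\kappa$, and

$$
\mathbb E\|\hat v-v'\|\le p+q=(p-q)+2q\le\sqrt{\bar w\kappa}+2\kappa.
$$

**Case 2: $\rho\ge1/2$.** Now $q>0$, and so $w>0$.

*Splitting $\kappa$.* We have $\hat p-q=\rho(\hat p-p)+\alpha w$. Square this, divide by $w$ and take expectations. The cross term vanishes, so $\kappa=r_1^2+r_2^2$ with $r_1,r_2\ge0$ given by

$$
r_1^2=\rho^2\,\mathbb E\frac{(\hat p-p)^2}w+\frac{4p}n,\qquad r_2^2=F(p,q)+2\gamma.
$$

Put $U=\hat v-v$ and $e=v-v'$. Apply Lemma B.1 with $\xi_i=h(t|X_i)$, $\phi_i=\phi(Y_i)$ and $b=\bar\theta q/\theta$, and multiply by $\rho^2/\theta$. Since $\bar w^2\ge4\theta\bar\theta pq$, the additive term becomes

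$$
\frac{qp^2}{n\bar\theta\bar w^2}\le\frac p{4n\theta\bar\theta^2}\le\frac{27p}{8n}\le\frac{4p}n.
$$

This gives the first inequality below, and Cauchy–Schwarz gives the other two:

$$
\rho^2\,\mathbb E\frac{\|U\|^2}w\le r_1^2,\qquad \rho\,\mathbb E\|U\|\le r_1\sqrt{\bar w},\qquad \rho\,\mathbb E|\hat p-p|\le r_1\sqrt{\bar w}.\tag{6}
$$

Next, $e=\int\phi\,d(p\pi_t-q\pi'_t)$. Lemma A.2, or the bound $\|e\|\le q$ when $p=0$, gives

$$
\|e\|\le r_2\sqrt{\bar w},\qquad |p-q|\le r_2\sqrt{\bar w}.\tag{7}
$$

*Splitting the error.* Write

$$
\hat v-v'=M+\frac\theta{\bar w}\big[(p-q)U-(\hat p-p)e\big],\qquad M=\rho U+\frac w{\bar w}e.
$$

By (6) and (7), the second summand has expected norm at most $2\theta r_1r_2/\rho\le2\theta\kappa\le2\kappa$.

For the first, let $\sigma=M/\|M\|$ (zero if $M=0$) and $\bar\sigma=\mathbb E[w\sigma]/\bar w$. Using $\mathbb EU=0$, then (6) and (7), and then Cauchy–Schwarz in $\mathbb R^2$,

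$$
\begin{aligned}
\mathbb E\|M\|&=\rho\,\mathbb E\langle U,\sigma-\bar\sigma\rangle+\langle e,\bar\sigma\rangle\\
&\le r_1\sqrt{\mathbb E[w\|\sigma-\bar\sigma\|^2]}+r_2\sqrt{\bar w}\,\|\bar\sigma\|\\
&\le\sqrt\kappa\,\sqrt{\mathbb E[w\|\sigma-\bar\sigma\|^2]+\bar w\|\bar\sigma\|^2}
=\sqrt{\kappa\,\mathbb E[w\|\sigma\|^2]}\le\sqrt{\kappa\bar w}.
\end{aligned}
$$

This proves (5), and hence (4). The last statement of the theorem follows from convexity of $F$, the identity $\mathbb E[\hat q|S]=q$, and Lemma A.2. ∎

### B.3 Proof of Corollary 4.1

We have $\mathbb E\|\sqrt{\hat p}-\sqrt p\|_2^2\le\int\mathrm{Var}(\hat p)/p=\chi/n$, and similarly for $\hat q$. Lemma A.1(c) and Minkowski's inequality give

$$
\sqrt{\mathbb E\Delta(\hat p,\hat q)}\le\sqrt{\Delta(p,q)}+\sqrt{5\chi/n}+\sqrt{5\chi'/m}.
$$

The proof of Lemma A.2 gives $\Delta(p,q)\le2\,\mathrm{KL}(p\|q)$. The first claim now follows from (2) and

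$$
\sqrt{(x+y)^2+c}\le\sqrt{x^2+c}+y\qquad(x,y,c\ge0).\tag{8}
$$

In the Gaussian case, let $\tilde X$ be an independent copy of $X$. Jensen's inequality gives

$$\chi\le\mathbb E\int\frac{h(t|X)^2}{h(t|\tilde X)}\,dt=\mathbb Ee^{\|\Phi(X)-\Phi(\tilde X)\|^2/\sigma^2}\le e^{b^2/\sigma^2}.$$

The same argument applies to $\chi'$. ∎

## C Omitted Proofs in Section 5

### C.1 Change of Measure

**Lemma C.1.** Fix $h$. Write $\Delta_S=\Delta(\hat p,q)$, and let $z(h)=\mathbb E\Delta_S$ under $\mu^{\otimes n}$. Let $Q$ be any law of $S$, and put $K=\mathrm{KL}(Q\|\mu^{\otimes n})$.

- **(a)** $\mathbb E_QB(h,S)\le\mathbb EB(h,S)+\sqrt{2K/n}$.
- **(b)** $\sqrt{z(h)}\le\sqrt{\mathbb E_Q\Delta_S}+46\sqrt{K/n}$.
- **(c)** For fixed $S$ and any law $Q'$ of $S'$ with marginals $Q'_j$,
$$\sqrt{\Delta_S}\le\sqrt{\mathbb E_{Q'}\Delta(\hat p,\hat q)}+\sqrt{\frac5m\sum_j\mathrm{KL}(Q'_j\|P_{X'})}.$$

*Proof.* (a) Changing one source point changes $B$ by at most $2/n$. Combine (F1) with (F3) and optimize over $\lambda$.

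(b) We bound the lower tail of $\Delta_S$ by the entropy method. Write $z=z(h)$ and $f(t)=f(\hat p(t),q(t))$. Let $\Delta^{(i)}$ be the value of $\Delta_S$ after $X_i$ is replaced by an independent copy $\tilde X_i$. By Lemma A.1(a,b),

$$
\Delta_S-\Delta^{(i)}\le\frac1n\int f(t)\big(h(t|X_i)-h(t|\tilde X_i)\big)\,dt\le\frac{15}n.
$$

Squaring the middle expression and applying Jensen's inequality,

$$
\sum_i\mathbb E\big[(\Delta_S-\Delta^{(i)})_+^2\,\big|\,S\big]\le\frac2n\int(\hat p+p)f^2.
$$

We have $p\le2q+F(p,q)$, because $F(p,q)\ge(p-q)^2/p\ge p-2q$ when $p>2q$. Also $\int F(p,q)\le z$ by convexity. Lemma A.1(b) therefore gives

$$\int(\hat p+p)f^2\le5\Delta_S+96\Delta_S+144z.$$

Let $c=23^2$, $0<\lambda<1/c$, $V=-\lambda n\Delta_S$ and $\Lambda(\lambda)=\log\mathbb Ee^V$. Since $e^V$ decreases in $\Delta_S$, we have $\mathbb E[\Delta_Se^V]\le z\,\mathbb Ee^V$. Apply (F4), using $\delta_i\le15\lambda$ and $\delta_i(e^{\delta_i}-1)\le\delta_i^2e^{15\lambda}$:

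$$
\lambda\Lambda'(\lambda)-\Lambda(\lambda)\le490\,e^{15\lambda}\lambda^2nz\le c\lambda^2nz.
$$

Thus $(\Lambda/\lambda)'\le cnz$. As $\Lambda(\lambda)/\lambda\to-nz$ when $\lambda\downarrow0$, integration gives $\Lambda(\lambda)\le-\lambda nz(1-c\lambda)$.

Put $s=c\lambda\in(0,1)$ and $k=cK/n$. Then (F1) yields $(1-s)z\le\mathbb E_Q\Delta_S+k/s$, that is,

$$
z\le\frac{\mathbb E_Q\Delta_S+k}{1-s}+\frac ks.
$$

Taking the infimum over $s$ gives $\sqrt z\le\sqrt{\mathbb E_Q\Delta_S+k}+\sqrt k\le\sqrt{\mathbb E_Q\Delta_S}+2\sqrt k$.

(c) Let $\bar q=\mathbb E_{Q'}\hat q$. Convexity gives $\Delta(\hat p,\bar q)\le\mathbb E_{Q'}\Delta(\hat p,\hat q)$. By (F2), convexity of KL and data processing,

$$
\|\sqrt{\bar q}-\sqrt q\|_2^2\le\mathrm{KL}(\bar q\|q)\le\frac1m\sum_j\mathrm{KL}(Q'_j\|P_{X'}).
$$

Now apply Lemma A.1(c). ∎

### C.2 Proof of Theorem 5.1

By Lemma A.2, it suffices to prove the version with $\Delta(\hat p,\hat q)$. We may assume $\varepsilon<\infty$. Write $I=I(H;S)$.

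Apply Lemma C.1(a,b) with $Q=P_{S|H=h}$, for which the average of $K$ over $H$ is $I$. Apply Lemma C.1(c) with $Q'=P_{S'|H,S}$. Since $S$ and $S'$ are independent, the average of $\mathrm{KL}(Q'_j\|P_{X'})$ is $I(H,S;X'_j)=I(H;X'_j|S)$. Minkowski's inequality then gives

$$
\sqrt{\mathbb Ez(H)}\le\sqrt{\mathbb E\Delta(\hat p,q)}+46\sqrt{I/n}\le\sqrt{\mathbb E\Delta(\hat p,\hat q)}+\sqrt{5J}+46\sqrt{I/n}.
$$

Here the densities are evaluated at $H$, and expectations are under the joint law of $(H,S,S')$.

Let $\varepsilon_0^2=\mathbb E\varepsilon_H^2=\mathbb Ez(H)+2\mathbb E\Gamma(H)+4/n$. By (8), $\varepsilon_0+2\sqrt{I/n}\le\varepsilon$. Lemma C.1(a), (4) and Jensen's inequality give

$$
\mathbb EB(H,S)\le\varepsilon_0+2\varepsilon_0^2+\sqrt{2I/n}\le\varepsilon+2\varepsilon^2.
$$

Inequality (3) holds for every head, and in particular for $G$. ∎

### C.3 Proof of Corollary 5.1

We use the conditioning argument of Marton (1986). Fix $h$, write $x=x_h$, and consider the events

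$$
B>\mathbb EB+\sqrt{2x/n},\qquad \sqrt{\Delta_S}<\sqrt{z(h)}-46\sqrt{x/n},\qquad \sqrt{\Delta(\hat p,\hat q)}<\sqrt{\Delta_S}-\sqrt{5x/m}.
$$

Suppose the first or second has probability greater than $e^{-x}$. The law of $S$ conditioned on that event has $K<x$, which contradicts Lemma C.1(a) or (b). For the third event, fix $S$ and argue in the same way with Lemma C.1(c) and (F2).

Each event therefore has probability at most $e^{-x}=\Pi(h)\delta/3$. Outside their union, (3), (4), (8) and Lemma A.2 give the stated bound for $h$ and all heads. A union bound over $h$ finishes the proof. ∎

### C.4 Proof of Corollary 5.2

By (F2) and the chain rule, $I(H;S)+mJ\le I(H;S,S')$. As in Pensia et al. (2018), data processing and the chain rule give

$$
I(H;S,S')\le\sum_\tau I(H_\tau;V_\tau|H_{<\tau})\le\sum_\tau\frac{\eta_\tau^2}{2\sigma_\tau^2}\,\mathbb E\big\|V_\tau-\mathbb E[V_\tau|H_{<\tau}]\big\|^2.
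$$

The last step bounds each mutual information by the expected KL divergence to the Gaussian with mean $H_{\tau-1}-\eta_\tau\mathbb E[V_\tau|H_{<\tau}]$ and covariance $\sigma_\tau^2\mathrm I$. Now apply Cauchy–Schwarz to the two information terms of $\varepsilon$. ∎

## D Omitted Proofs in Section 6

*Proof of Theorem 6.1.* Call a domain *flat with law $P$* if it has a single input, not shared with the other domain, which every encoder maps to $P$. Its empirical and population representation laws then both equal $P$. In every construction, labels are independent of inputs and have the same law in both domains, so $\Gamma=0$.

**(a) and (b).** First take flat domains with source law $\mathrm{Bern}(\frac12)$ and target law $\mathrm{Bern}(\frac12+\delta)$. Let all labels be $0$ and let $g(t)=t$. Then $\mathrm{Err}=\delta$, $R=\frac12$ and $\widehat D=-\frac12\log(1-4\delta^2)$. The ratio tends to $1$ as $\delta\to0$ and $n\delta^2\to\infty$.

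Next let $X$ be uniform on $\{1,\dots,N\}$ and encoded as itself, and let the target be flat with the uniform law. Let labels be uniform on $\{\pm e_1,\dots,\pm e_k\}$, and let $\ell(a,y)=1-\langle a,y\rangle$ for $\|a\|\le1$. Then $R=1$ and $\mu_h=\mu'_h$.

The head outputs the normalized sum of the training labels in each cell, or $0$ if that sum vanishes. As $k\to\infty$, the training labels are pairwise orthogonal with probability tending to one. Hence

$$\mathrm{Err}\to\frac1n\sum_t\mathbb E\sqrt{n_t},$$

where $n_t$ is the number of training points in cell $t$. Taking $N=1$ proves (b).

For fixed $N$ and $n\to\infty$, this limit is $(1+o(1))\sqrt{N/n}$. The classical expansion of the bias of the plug-in entropy (Miller, 1955) gives $\mathbb E\widehat D=\frac{N-1}{2n}+o(1/n)$. So $\varepsilon^2=(N+3+o(1))/n$, and the ratio tends to $\sqrt{N/(N+3)}$. Letting $N\to\infty$ proves (a).

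**(c).** Let $X'$ be an infinite sequence of fair bits, and let $h_k$ read bit $k$. Let the source be flat with law $\mathrm{Bern}(\frac12-\delta)$, let all labels be $0$, and let $g(t)=t$. The algorithm picks the first index $k^*$ at which exactly $m(\frac12-\delta)$ target points have bit $1$. Then $\widehat D=0$ and $\mathrm{Err}=\delta$.

The index $k^*$ is geometric. By the method of types, its success probability $r$ satisfies

$$
r\ge\frac{e^{-m\,\mathrm{KL}(\mathrm{Bern}(1/2-\delta)\|\mathrm{Bern}(1/2))}}{m+1}\ge\frac{e^{-4m\delta^2}}{m+1}.
$$

Its entropy is therefore at most $1+\log(1/r)\le5m\delta^2$. By (F2), $mJ\le I(H;S')\le5m\delta^2$.

**(d).** Let $X$ be a sequence of fair bits, with the same encoders and head. Let labels be fair bits and let the target be flat with law $\mathrm{Bern}(\frac12)$. Put $E_{ik}=X_{ik}\oplus Y_i$, and pick the first index $k^*$ with $\sum_iE_{ik^*}=n(\frac12-\delta)$. Then $\mathrm{Err}=\delta$ and $J=0$, and $I(H;S)\le5n\delta^2$ as in (c).

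The array $(E_{ik})$ is independent of the labels. The encoded bits $E_{ik^*}\oplus Y_i$ are therefore i.i.d. and fair, and $\mathbb E\widehat D\le\mathbb E\chi^2(\hat p\|\mathrm{Bern}(\frac12))=1/n$.

**(e).** Let $X$ be a sequence of independent uniform elements of $\mathbb Z_n$, and let $h_k$ read coordinate $k$. Let labels be fair bits and let the target be flat with the uniform law on $\mathbb Z_n$. Pick the first coordinate $k^*$ on which the $n$ source inputs are all distinct. Then $\hat p$ is uniform, so $\widehat D=J=0$.

The index $k^*$ is a function of the differences $(X_l-X_i)_{l\ne i}$, which are independent of $Z_i$. The target inputs are constant, so $I^{X'_j}(H;Z_i)=0$. The head that returns the label of the single training point in each cell has empirical risk $0$ and target risk $1/2$. ∎
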